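# The vanishing discount limit for control problems against an opponent with a finite resource, in continuous and discrete time

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an optimal control problem on a compact invariant set, a Lipschitz uniform cluster point of the rescaled discounted values is known to be the maximal subsolution of a system of Hamilton–Jacobi inequalities. The proof uses the convexity of the Hamiltonian. We extend this characterization to a class of differential games, with nonconvex Hamiltonians, that contains the control problems. The opponent has a convex control set, acts affinely, and pays for his control at a linear rate from a finite resource. The variables he moves are nonexpansive when he is idle, and do not influence the remaining ones. If the remaining variables are absent or small-time controllable, we prove that the values converge uniformly. Uniqueness of the cluster point fails if the linear rate is replaced by any higher power, or if the opponent's variables influence the others. In discrete time, we obtain a characterization by sub-invariant half-lines for stochastic games in which the influence of the opponent is irreversible.

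## 1. Introduction

Let the state $z=(x,y,r)\in\mathbb R^m\times\mathbb R^n\times[0,1]$ evolve according to

$$
x'=f(x,a),\qquad y'=g(x,y,a)+\rho(r)\,G(z,a)\,b,\qquad r'=-\rho(r)\langle c,b\rangle, \tag{1.1}
$$

which we abbreviate to $z'=F(z,a,b)$. The control $a\in A$ belongs to a minimizing player and the control $b\in B$ to his opponent. The variable $r$ is the opponent's stock of resource, and $\rho(r)$ vanishes when the stock is empty. For $\lambda>0$ set

$$
V_\lambda(z)=\inf_{\alpha}\ \sup_{b(\cdot)}\int_0^\infty e^{-\lambda t}L\big(z(t),\alpha[b](t)\big)\,dt, \tag{1.2}
$$

where $\alpha$ ranges over nonanticipative strategies. This function solves

$$
\lambda V+H(z,-\nabla V)=0,\qquad H(z,p)=\min_{b\in B}\max_{a\in A}\{\langle F(z,a,b),p\rangle-L(z,a)\}. \tag{1.3}
$$

Our aim is to identify the uniform cluster points of $\{\lambda V_\lambda\}$, as $\lambda\downarrow0$, on a compact invariant set. The same question arises in discrete time for $\alpha v_\alpha$, where $v_\alpha=T((1-\alpha)v_\alpha)$ and $T$ is a Shapley operator.

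When $B=\{0\}$, (1.2) is a general optimal control problem. In that case Cannarsa, Gaubert, Mendico and Quincampoix [5, Theorem 3.6] proved that a Lipschitz cluster point is the supremum of the functions $v$ for which some Lipschitz pair $(u,v)$ satisfies

$$
h(z,-\nabla v)\le 0,\qquad v+H(z,-\nabla u)\le 0. \tag{H}
$$

Here $h$ is the Hamiltonian obtained from $H$ by setting $L=0$. They also proved a discrete version [5, Theorem 7.6], based on a one-sided form of Kohlberg's invariant half-lines [9]. Other one-player characterizations use invariant measures [4] or linear programming [3].

For two players, cluster points need not be unique, even with finitely many states [16, 15]. Conditions for a constant limit in differential games are given in [1, 8], and a class of equations on the two-dimensional torus is treated in [7]. Nonexpansivity implies convergence in control problems [12]. For games it gives compactness, and Cannarsa and Quincampoix [6] obtain convergence when the Hamiltonian is, in addition, radially nondecreasing. In discrete time, convergence is known for absorbing games [13] and for strongly acyclic gambling games [10], in which each player controls his own state and both are subject to an acyclicity condition.

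Our main result (Theorem 3.7) extends [5, Theorem 3.6] to the games (1.1). Besides the usual regularity and the invariance of a product set, we assume that $B$ is convex and contains $0$, that $|b|\le K\langle c,b\rangle$ on $B$, and that $g$ is nonexpansive in $y$, which ranges over a convex set. No structural condition is imposed on $f$ or $L$. We show that every uniform cluster point, Lipschitz or not, is the supremum of the functions $v$ such that

$$
v+H\big(z,-\nabla(u_s+sv)\big)\le0\qquad\forall s>0
$$

for some bounded family $(u_s)$. For one player, this condition on $v$ is equivalent to the solvability of (H) in $u$. When $x$ is absent or small-time controllable, the existence of a cluster point need not be assumed, and $\lambda V_\lambda$ converges uniformly (Corollary 3.9). Theorem 5.1 is the discrete counterpart. It requires the opponent's influence to be bounded by the increase of a potential, and it contains the discounted part of [5, Theorem 7.6].

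The proofs mix an action that is optimal at one discount rate with an action that is safe in the limit. This device comes from the study of absorbing games [13, 14], and the use of a potential to exploit irreversibility is close to [10]. In continuous time, mixing creates an error that involves the *gradient* of $\lambda V_\lambda-v^*$, where $v^*$ is the cluster point. Uniform convergence does not control this gradient. We handle it with two successive sup-convolutions, a regularization that goes back to [11].

Section 2 contains the assumptions and some facts about viscosity solutions, which are proved in the Appendix. Section 3 is devoted to the continuous time result and Section 4 to examples. Section 5 treats discrete time.

## 2. Preliminaries

### 2.1. Assumptions

We allow $m=0$ or $n=0$, and write $N=m+n+1$.

**(A1)** $A$ is a compact metric space, $B\subset\mathbb R^k$ is compact and convex, $0\in B$, and $c\in\mathbb R^k$. The maps $f,g,G,L$ are bounded, continuous, and Lipschitz in the state uniformly in $a$. The function $\rho:\mathbb R\to[0,1]$ is Lipschitz and nondecreasing, with $\rho(0)=0$ and $\rho(r)>0$ for $r>0$.

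**(A2)** The set $\Omega=X\times Y\times[0,1]$, with $X$ compact and $Y$ compact and convex, is *invariant*: no trajectory of (1.1) leaves it.

**(A3)** $|b|\le K\langle c,b\rangle$ for all $b\in B$.

**(A4)** $\langle g(x,y,a)-g(x,y',a),\,y-y'\rangle\le0$ for all $x\in X$, $y,y'\in Y$ and $a\in A$.

By (A3), every trajectory in $\Omega$ satisfies

$$
\int_0^\infty\rho(r(t))\,|b(t)|\,dt\le K. \tag{2.1}
$$

We write $\zeta=(y,r)\in Z:=Y\times[0,1]$. The $\zeta$-component of $F$ is $F_0(z,a)+\Gamma(z,a)b$, where

$$
F_0=(g,0),\qquad \Gamma(z,a)b=\rho(r)\big(G(z,a)b,\,-\langle c,b\rangle\big).
$$

We take $K\ge1$ so large that it also bounds the norms, and the Lipschitz constants in $z$, of $F$, $G$, $\Gamma$ and $L$. The sup-norm on $\Omega$ is denoted by $\|\cdot\|$.

### 2.2. Hamilton–Jacobi equation

As in [5], viscosity inequalities are required up to the boundary. For a closed set $\Sigma\subset\mathbb R^N$ and $w\in C(\Sigma)$, let $\partial^+_\Sigma w(z)$ be the set of $P\in\mathbb R^N$ such that

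$$
w(z')\le w(z)+\langle P,z'-z\rangle+o(|z'-z|)\qquad\text{as }\Sigma\ni z'\to z.
$$

**Definition 2.1.** Let $\psi,w\in C(\Sigma)$. We write $\psi+H(z,-\nabla w)\le0$ on $\Sigma$ if, for all $z\in\Sigma$ and $P\in\partial^+_\Sigma w(z)$, there is $b\in B$ such that

$$
\psi(z)\le L(z,a)+\langle F(z,a,b),P\rangle\qquad\forall a\in A .
$$

We write $\psi+H(z,-\nabla w)\ge0$ on $\Sigma$ if $\psi(z)+H(z,-P)\ge0$ whenever $-P\in\partial^+_\Sigma(-w)(z)$.

It is classical that $V_\lambda$ is bounded and uniformly continuous on $\mathbb R^N$, satisfies the dynamic programming principle, and is a viscosity solution of (1.3) on $\mathbb R^N$ [2, Section VIII.1].

The next lemma uses only invariance and the boundedness and regularity of $F$ and $L$. In particular, it applies with $h$ in place of $H$.

**Lemma 2.2.**

(a) *A viscosity inequality on a closed set remains true on every compact invariant subset. In particular, $V_\lambda$ solves (1.3) on $\Omega$.*

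(b) *A continuous subsolution of (1.3) on $\Omega$ lies below every continuous supersolution.*

(c) *If $w_j\to w$ in $C(\Omega)$ and $h(z,-\nabla w_j)\le\varepsilon_j\to0$ on $\Omega$, then $h(z,-\nabla w)\le0$ on $\Omega$.*

(d) *Let $w_1,w_2\in C(\Sigma)$ and $P\in\partial^+_\Sigma(w_1+w_2)(z)$. There are $z_i^j\to z$ in $\Sigma$ and $P_i^j\in\partial_\Sigma^+w_i(z_i^j)$ such that, for every Lipschitz vector field $\Phi$,*

$$
\langle\Phi(z_1^j),P_1^j\rangle+\langle\Phi(z_2^j),P_2^j\rangle\longrightarrow\langle\Phi(z),P\rangle .
$$

(e) *For all $\lambda,\varepsilon>0$ there is $u\in\operatorname{Lip}(\Omega)$ with $\|u-V_\lambda\|\le1$ and $\lambda V_\lambda-\varepsilon+H(z,-\nabla u)\le0$ on $\Omega$.*

## 3. The vanishing discount limit in continuous time

Assumptions (A1)–(A4) hold throughout this section.

### 3.1. Cluster points of $\{\lambda V_\lambda\}$

Let $\mathcal S$ be the set of pairs $(u,v)\in C(\Omega)^2$ that satisfy (H) on $\Omega$.

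With two players, (H) alone is too weak, because the opponent may use different actions in its two inequalities. For instance, take $m=n=0$, $r'=-rb$, $B=[0,1]$ and $L=0$. Then $V_\lambda=0$, whereas $(-Mr,Mr)\in\mathcal S$ for every $M>0$. We introduce two ways of tying $u$ to $v$.

**Definition 3.1.** A function $v\in C(\Omega)$ is *aligned* if, for every $\varepsilon>0$, there are $u\in\operatorname{Lip}(\Omega)$ and $\lambda>0$ such that $(u,v-\varepsilon)\in\mathcal S$ and $\|\lambda u-v\|\le\varepsilon$.

**Definition 3.2.** A function $v\in C(\Omega)$ is a *director* if there is a family $(u_s)_{s>0}$, bounded in $C(\Omega)$, such that

$$
v+H\big(z,-\nabla(u_s+sv)\big)\le0\quad\text{on }\Omega,\qquad\forall s>0. \tag{3.1}
$$

The set of directors is denoted by $\mathcal D$. We write $v\in\mathcal D_{\rm Lip}$ if $v$ is Lipschitz and every $u_s$ can be taken Lipschitz.

For a given accuracy, alignment involves a single scale $1/\lambda$, whereas (3.1) involves all scales.

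**Proposition 3.3.** *Every uniform cluster point $v^*$ of $\{\lambda V_\lambda\}$ as $\lambda\downarrow0$ is aligned.*

*Proof.* Let $\lambda_jV_{\lambda_j}\to v^*$. Since $|H-h|\le K$ and $h$ is positively homogeneous, (1.3) gives $h(z,-\nabla(\lambda_jV_{\lambda_j}))\le2K\lambda_j$. Hence $h(z,-\nabla v^*)\le0$ by Lemma 2.2(c).

Given $\varepsilon$, choose $j$ with $\lambda_j\le\varepsilon/2$ and $\|\lambda_jV_{\lambda_j}-v^*\|\le\varepsilon/2$. Lemma 2.2(e), applied to $\lambda_j$ and $\varepsilon/2$, provides the required $u$. ∎

**Proposition 3.4.**

(a) *If $v\in\mathcal D$, then $(u_1+v,v)\in\mathcal S$ and*

$$
\lambda V_\lambda\ge v-2\lambda\sup_s\|u_s\|\qquad\forall\lambda>0. \tag{3.2}
$$

(b) *Suppose that $(u,v)$ satisfies (H) on a compact set $\Sigma$ on which $F$ does not depend on $b$. Then $v+H(z,-\nabla(u+sv))\le0$ on $\Sigma$ for all $s>0$.*

*Proof.* (a) By (3.1), $h(z,-\nabla(v+u_s/s))\le(K+\|v\|)/s$. Letting $s\to\infty$ gives the first inequality of (H). The second is (3.1) for $s=1$. If $C=\sup_s\|u_s\|$, then $u_{1/\lambda}+v/\lambda-C$ is a subsolution of (1.3), and (3.2) follows from Lemma 2.2(b).

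(b) Let $P\in\partial^+_\Sigma(u+sv)(z)$ and apply Lemma 2.2(d) to $u$ and $sv$. For every $a$,

$$
v(z_1^j)\le L(z_1^j,a)+\langle F(z_1^j,a,0),P_1^j\rangle,\qquad 0\le\langle F(z_2^j,a,0),P_2^j\rangle .
$$

Add these inequalities and let $j\to\infty$. ∎

### 3.2. From one scale to all scales

Fix $v\in C(\Omega)$. Let $\delta>0$ and $\eta=\delta^2/8$. Let $v_1\in C(\Omega)$ satisfy $\|v_1-v\|\le\eta$, and put $v_2=v$. For $\theta\in[0,1]$ write $\theta_1=\theta$ and $\theta_2=1-\theta$. Define

$$
w_i(x,\zeta')=\max_{\zeta_i\in Z}\Big\{v_i(x,\zeta_i)-\frac{|\zeta_i-\zeta'|^2}{2\delta}\Big\}\qquad\text{on }X\times\mathbb R^{n+1}, \tag{3.3}
$$

$$
W_\theta(x,\zeta)=\max_{\zeta'\in\mathbb R^{n+1}}\Big\{(\theta_1w_1+\theta_2w_2)(x,\zeta')-\frac{|\zeta'-\zeta|^2}{2\delta}\Big\}\qquad\text{on }\Omega. \tag{3.4}
$$

The first convolution makes $w_1$ and $w_2$ semiconvex in $\zeta'$. The second selects points where their gradients nearly agree.

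**Lemma 3.5.** *There is a function $\kappa$, depending only on $v$, with $\kappa(\delta)\to0$ as $\delta\to0$ and with the following property. Let $(x,\zeta)\in\Omega$, let $\zeta'$ be a maximizer in (3.4), and let $\zeta_i$ be maximizers in (3.3) at $(x,\zeta')$. Put*

$$
\xi=(\zeta'-\zeta)/\delta,\qquad \xi_i=(\zeta_i-\zeta')/\delta .
$$

*Then $\zeta'\in Z$, $\ \xi=\theta_1\xi_1+\theta_2\xi_2$, and each of the quantities*

$$
|\xi_i-\xi|+|\zeta_i-\zeta|(1+|\xi|),\qquad |v(x,\zeta_i)-v(x,\zeta)|,\qquad |W_\theta(x,\zeta)-v(x,\zeta)|
$$

*is at most $\kappa(\delta)$.*

*Proof.* We omit $x$ and set $w=\theta_1w_1+\theta_2w_2$. By maximality, for every $d\in\mathbb R^{n+1}$,

$$
w_i(\zeta'+d)-w_i(\zeta')\ge\langle\xi_i,d\rangle-\frac{|d|^2}{2\delta},\qquad
w(\zeta'+d)-w(\zeta')\le\langle\xi,d\rangle+\frac{|d|^2}{2\delta}.
$$

Averaging the first inequalities and letting $d\to0$ gives $\xi=\theta_1\xi_1+\theta_2\xi_2$. Thus $\zeta'=\frac12(\zeta+\theta_1\zeta_1+\theta_2\zeta_2)$, which lies in the convex set $Z$.

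Since $|w_i-w|\le\eta$ everywhere, the same inequalities give $\langle\xi_i-\xi,d\rangle\le2\eta+|d|^2/\delta$. The choice $d=\delta(\xi_i-\xi)/2$ yields

$$
|\xi_i-\xi|\le\sqrt{8\eta/\delta}=\sqrt\delta .
$$

Let $\omega$ be the modulus of continuity of $v$. As $\zeta'\in Z$, we have $|\zeta_2-\zeta'|^2\le2\delta\,(v(\zeta_2)-v(\zeta'))$. Therefore $|\zeta_2-\zeta'|\le2\sqrt{\delta\|v\|}$, and then $\delta|\xi_2|^2\le2\omega(2\sqrt{\delta\|v\|})$. It follows that $\sqrt\delta\,|\xi|$ and $\sqrt\delta\,|\xi_i|$ are at most

$$
\tau(\delta):=\Big(2\omega\big(2\sqrt{\delta\|v\|}\big)\Big)^{1/2}+2\delta,
$$

which tends to $0$. From $\zeta_i-\zeta=\delta(\xi_i+\xi)$ we get $|\zeta_i-\zeta|\le2\sqrt\delta\,\tau$ and $|\zeta_i-\zeta|\,|\xi|\le2\tau^2$. Finally,

$$
v(\zeta)-\eta\le W_\theta(\zeta)\le\sum_i\theta_iv_i(\zeta_i)\le v(\zeta)+\eta+\omega(2\sqrt\delta\,\tau).
$$

These estimates give the required $\kappa$. ∎

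**Proposition 3.6.** *Every aligned function $v$ is a uniform limit of elements of $\mathcal D$. If $v$ is Lipschitz, it is a uniform limit of elements of $\mathcal D_{\rm Lip}$.*

*Proof.* Fix $\varepsilon>0$. Choose $r_0\in(0,1]$ such that $Kr_0\le\varepsilon$ and $|v(x,y,r)-v(x,y,0)|\le\varepsilon$ for $r\le r_0$. Set

$$
M=(2\|v\|+9\varepsilon)/r_0,\qquad r_1=\varepsilon/M<r_0 .
$$

Next choose $\delta$ such that

$$
\eta=\delta^2/8\le\varepsilon,\qquad K^2\kappa(\delta)\le\varepsilon\rho(r_1). \tag{3.5}
$$

In particular, $\kappa(\delta)\le K\kappa(\delta)\le\varepsilon$.

By alignment, there are $u\in\operatorname{Lip}(\Omega)$ and $\lambda>0$ with $(u,v-\varepsilon)\in\mathcal S$ and $\|\lambda u-v\|\le\eta$. We use (3.3)–(3.4) with $v_1=\lambda u$. For $s>0$, put $\sigma=s+1/\lambda$ and $\theta=1/(\lambda\sigma)$, so that $\sigma\theta_1=1/\lambda$ and $\sigma\theta_2=s$. Define

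$$
U_s^0(z)=(u+sv)(x,y,0)-\sigma Mr,\qquad U_s^1(z)=\sigma\big(W_\theta(z)-\varepsilon r-5\varepsilon\big).
$$

We shall prove that $U=\max(U_s^0,U_s^1)$ satisfies

$$
v-3\varepsilon+H(z,-\nabla U)\le0. \tag{3.6}
$$

*Step 1: $U_s^0$ satisfies (3.6) at points with $r\le r_0$.* The face $\Sigma=X\times Y\times\{0\}$ is invariant, and $F$ does not depend on $b$ there. Let $P\in\partial_\Omega^+U_s^0(z)$ and $z_0=(x,y,0)$. Then $P\in\partial^+_\Sigma(u+sv)(z_0)$. Lemma 2.2(a) and Proposition 3.4(b) give

$$
v(z_0)-\varepsilon\le L(z_0,a)+\langle F(z_0,a,0),P\rangle\qquad\forall a .
$$

Since $F(z,a,0)=F(z_0,a,0)$, the choice of $r_0$ gives (3.6) at $z$, with $b=0$.

*Step 2: $U_s^1$ satisfies (3.6) at points with $r\ge r_1$.* Let $z=(x,\zeta)$ be such a point and let $P\in\partial^+_\Omega U_s^1(z)$. Write $P=\sigma((p,q)-\varepsilon\nabla r)$ with $(p,q)\in\partial_\Omega^+W_\theta(z)$. Take a maximizer $\zeta'$ in (3.4) and put $\xi=(\zeta'-\zeta)/\delta$. We have

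$$
(\theta_1w_1+\theta_2w_2)(\tilde x,\tilde\zeta)\le W_\theta(\tilde x,\zeta)+\frac{|\tilde\zeta-\zeta|^2}{2\delta},
$$

with equality at $(x,\zeta')$. So $(p,\xi)$ is a supergradient of the left-hand side at $(x,\zeta')$, relative to $X\times\mathbb R^{n+1}$.

Lemma 2.2(d) gives points $(x_i^j,\hat\zeta_i^j)\to(x,\zeta')$ and supergradients $P_i^j=(p_i^j,\xi_i^j)$ of $w_i$ at these points, such that

$$
\sum_i\theta_i\langle f(x_i^j,a),p_i^j\rangle\longrightarrow\langle f(x,a),p\rangle\qquad\forall a. \tag{3.7}
$$

Let $\zeta_i^j$ be a maximizer in (3.3) at $(x_i^j,\hat\zeta_i^j)$, and put $z_i^j=(x_i^j,\zeta_i^j)$. The corresponding paraboloid touches $w_i(x_i^j,\cdot)$ from below, so $\xi_i^j=(\zeta_i^j-\hat\zeta_i^j)/\delta$. Moreover,

$$
v_i(\tilde x,\tilde\zeta)\le w_i(\tilde x,\hat\zeta_i^j)+\frac{|\tilde\zeta-\hat\zeta_i^j|^2}{2\delta},
$$

with equality at $z_i^j$. Hence $P_i^j\in\partial_\Omega^+v_i(z_i^j)$. By (H), there are $b_1^j,b_2^j\in B$ such that, for all $a$,

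$$
v(z_1^j)-\varepsilon\le L(z_1^j,a)+\sigma\theta_1\langle F(z_1^j,a,b_1^j),P_1^j\rangle,\qquad
0\le\sigma\theta_2\langle F(z_2^j,a,b_2^j),P_2^j\rangle .
$$

Along a subsequence, $b_i^j\to b_i$ and $z_i^j\to z_i=(x,\zeta_i)$, where $\zeta_i$ is a maximizer in (3.3) at $(x,\zeta')$. Lemma 3.5 applies to these points. We add the two inequalities and pass to the limit. Since $f$ does not depend on $\zeta$, (3.7) gives

$$
v(z_1)-\varepsilon\le L(z_1,a)+\sigma\Big[\langle f(x,a),p\rangle+\sum_i\theta_i\big\langle F_0(z_i,a)+\Gamma(z_i,a)b_i,\ \xi_i\big\rangle\Big]. \tag{3.8}
$$

Set $b=\theta_1b_1+\theta_2b_2\in B$, which does not depend on $a$. Two applications of (A4) give

$$
\sum_i\theta_i\langle F_0(z_i,a),\xi_i\rangle\le\langle F_0(x,\zeta',a),\xi\rangle\le\langle F_0(z,a),\xi\rangle. \tag{3.9}
$$

By Lemma 3.5, (A3) and (3.5),

$$
\big|\langle\Gamma(z_i,a)b_i,\xi_i\rangle-\langle\Gamma(z,a)b_i,\xi\rangle\big|
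\le K\big(|\xi_i-\xi|+|\zeta_i-\zeta|\,|\xi|\big)|b_i|
\le\varepsilon\rho(r)\langle c,b_i\rangle .
$$

Therefore

$$
\sum_i\theta_i\langle\Gamma(z_i,a)b_i,\xi_i\rangle\le\langle\Gamma(z,a)b,\xi\rangle+\varepsilon\rho(r)\langle c,b\rangle. \tag{3.10}
$$

It remains to replace $\xi$ by $q$. At $\zeta$, the function $W_\theta(x,\cdot)$ has the supergradient $q$ relative to $Z$, and it is touched from below by a paraboloid with gradient $\xi$. Thus $\langle\xi-q,\tilde\zeta-\zeta\rangle\le o(|\tilde\zeta-\zeta|)$ for $\tilde\zeta\in Z$. Take $\tilde\zeta$ along the trajectory from $z$ with constant controls $(a,b)$. This gives

$$
\langle F_0(z,a)+\Gamma(z,a)b,\ \xi-q\rangle\le0. \tag{3.11}
$$

By (3.9)–(3.11), the last term of (3.8) is at most $\langle F(z,a,b),P\rangle$. Also $v(z_1)\ge v(z)-\varepsilon$ and $L(z_1,a)\le L(z,a)+\varepsilon$. This proves (3.6) at $z$.

*Step 3: gluing.* Put $\hat v^0=v(x,y,0)-Mr$ and $\hat v^1=W_0-\varepsilon r-5\varepsilon$. Since $\|W_\theta-W_0\|\le\theta\eta$, we have

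$$
\|U_s^i-\sigma\hat v^i\|\le\eta/\lambda\le\sigma\varepsilon\qquad(i=0,1). \tag{3.12}
$$

By Lemma 3.5, both $U_s^1/\sigma$ and $\hat v^1$ lie between $v-7\varepsilon$ and $v-4\varepsilon$. By (3.12),

$$
U_s^0/\sigma\ge v-3\varepsilon\quad\text{for }r\le r_1,\qquad U_s^0/\sigma\le v-8\varepsilon\quad\text{for }r\ge r_0 .
$$

So $U_s=\max(U_s^0,U_s^1)$ can equal $U_s^0$ only where $r<r_0$, and can equal $U_s^1$ only where $r>r_1$. A supergradient of a maximum is a supergradient of each function that attains it. Hence $U_s$ satisfies (3.6) on $\Omega$.

Let $\hat v=\max(\hat v^0,\hat v^1)$ and $u_s=U_s-s\hat v$. The family $(u_s)$ is bounded by (3.12), and $v-7\varepsilon\le\hat v\le v+\varepsilon$. The function $\tilde v=\hat v-4\varepsilon$ satisfies $\tilde v\le v-3\varepsilon$, and $u_s+s\tilde v$ differs from $U_s$ by a constant. Thus $\tilde v\in\mathcal D$ and $\|\tilde v-v\|\le11\varepsilon$.

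If $v$ is Lipschitz, then $W_\theta$ is a maximum of equi-Lipschitz functions, because $\zeta'$ may be restricted to $Z$. So $\tilde v$ and the $u_s$ are Lipschitz. ∎

### 3.3. Characterization of the vanishing discount limit

**Theorem 3.7 (Characterization).** *Assume (A1)–(A4). Let $v^*$ be a cluster point of $\{\lambda V_\lambda\}$ as $\lambda\downarrow0$, for uniform convergence on $\Omega$. Then*

$$
v^*(z)=\sup\{v(z):v\in\mathcal D\}=\liminf_{\lambda\downarrow0}\lambda V_\lambda(z)\qquad(z\in\Omega), \tag{3.13}
$$

*and $v^*$ is the largest aligned function. In particular, there is at most one such cluster point. If $v^*$ is Lipschitz, $\mathcal D$ may be replaced by $\mathcal D_{\rm Lip}$ in (3.13).*

*Proof.* Let $v_0$ be the supremum in (3.13). By (3.2), $v_0\le\liminf_\lambda\lambda V_\lambda\le v^*$. By Proposition 3.6, every aligned function lies below $v_0$. By Proposition 3.3, $v^*$ is aligned. This proves the first assertions. The last one follows from the Lipschitz part of Proposition 3.6. ∎

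**Remark 3.8.** Take $n=0$, $B=\{0\}$ and $L$ independent of $r$. By Proposition 3.4, $\mathcal D_{\rm Lip}$ is then exactly the set of second components of Lipschitz solutions of (H). Restricting to $r=0$, we recover [5, Theorem 3.6].

The argument in [5] treats $V_\lambda$ itself as Lipschitz, although in general it is only Hölder continuous. Lemma 2.2(e) supplies the approximation needed there.

**Corollary 3.9.** *Assume (A1)–(A4). Suppose that $m=0$ or, more generally, that there is a modulus $\omega_0$ such that any $x\in X$ can be steered to any $\tilde x\in X$ in time at most $\omega_0(|x-\tilde x|)$. Then $\lambda V_\lambda$ converges uniformly on $\Omega$ to $\sup\{v:v\in\mathcal D\}$.*

*Proof.* Consider two trajectories in $\Omega$ with the same controls and the same initial $x$, and denote differences between them by $\Delta$. Since $\rho$ is nondecreasing,

$$
\tfrac{d}{dt}|\Delta r|=-|\Delta\rho|\,\langle c,b\rangle .
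$$

Hence $|\Delta r|$ is nonincreasing and $\int_0^\infty|\Delta\rho|\,|b|\,dt\le K|\Delta r(0)|$. By (A4),

$$
\tfrac{d}{dt}|\Delta y|\le K|\Delta\rho|\,|b|+K\rho(r)|b|\,\big(|\Delta y|+|\Delta r|\big).
$$

Gronwall's lemma and (2.1) give $|\Delta\zeta(t)|\le C|\Delta\zeta(0)|$ for all $t$, with $C$ depending only on $K$. By (1.2), the functions $\lambda V_\lambda$ are $KC$-Lipschitz in $\zeta$.

If $x$ is steered to $\tilde x$ in time $t$, then $\zeta$ moves by at most $Kt$, whatever the opponent does. Dynamic programming gives

$$
\lambda V_\lambda(x,\zeta)\le\lambda V_\lambda(\tilde x,\zeta)+2K\lambda t+K^2Ct .
$$

Thus $\{\lambda V_\lambda\}_{\lambda\le1}$ is bounded and equicontinuous. Ascoli's theorem and Theorem 3.7 conclude the proof. ∎

## 4. Examples

In all the examples $\rho(r)=r$ on $[0,1]$, and every state variable ranges over $[0,1]$. By invariance, a $C^1$ function that satisfies an inequality for (1.3) pointwise on $\Omega$ also satisfies it in the viscosity sense. So Lemma 2.2(b) applies to such functions.

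The first example shows that a finite resource may be spent over the whole time scale $1/\lambda$.

**Example 4.1.** Let $m=0$, $A=\{0,1\}$, $B=[0,1]$ and

$$
y'=-(1-a)ryb,\qquad r'=-rb,\qquad L=-y+a\,\frac{yr(3-r)}{3(2-r)} .
$$

Assumptions (A1)–(A4) hold. Put $v=-y+yr/3$ and $\beta=b/\lambda$. The quantity $L+\langle F,\nabla v\rangle/\lambda$ equals

$$
-y+\frac{yr}{3}(2-r)\beta\quad\text{if }a=0,\qquad -y+\frac{yr}3\Big(\frac{3-r}{2-r}-\beta\Big)\quad\text{if }a=1 .
$$

The first expression is nondecreasing in $\beta$ and the second is nonincreasing. Both equal $v$ at $\beta=1/(2-r)$. So $\lambda V_\lambda=v$ for $\lambda\le1$, with optimal feedback $b=\lambda/(2-r)$. Without the opponent, the value would be $-y$.

The next two examples use lacunary data, in the spirit of [15]. Set

$$
\varphi_0=r-x,\qquad \varphi_1=r-x+xr/2 .
$$

In both examples $\varphi_0\le L\le\varphi_1$. The control $b=0$ makes $\varphi_0$ nondecreasing along trajectories, and the minimizer has a constant control that makes $\varphi_1$ nonincreasing. Hence $\varphi_0\le\lambda V_\lambda\le\varphi_1$.

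For a $C^1$ function $w$, put

$$
E_i=L-\varphi_i+\langle F,\nabla(\varphi_i/\lambda+w)\rangle .
$$

Consider a sequence of pairs $(\lambda,w)$ with $\lambda\to0$ and $\lambda w\to0$ uniformly. By comparison:

- if $\max_b\min_aE_0\le o(1)$ uniformly, then $\lambda V_\lambda\to\varphi_0$ uniformly;
- if $\max_b\min_aE_1\ge-o(1)$ uniformly, then $\lambda V_\lambda\to\varphi_1$ uniformly.

**Example 4.2 (the exponent in (A3) is optimal).** Fix $\nu>1$. Let $a_1=1/2$, $N_j=a_j^{-(\nu+2)/(\nu-1)}$ and $a_{j+1}=N_j^{-2}$. Take

$$
A=\{0\}\cup\{a_j:j\ge1\},\qquad B=\{(b_1,b_2):b_1\ge0,\ b_1^\nu\le b_2\le1\},
$$

$$
x'=-xa^{\nu+2},\qquad y'=-xay+r(1-y)b_1,\qquad r'=-rb_2,\qquad L=r-x+xyr/2 .
$$

All our assumptions hold, except that (A3) is replaced by $|b|^\nu\le K\langle c,b\rangle$.

First take $\lambda=a_j^{\nu+1}$, $w=y/a_j$ and $a=a_j$. For every $b$,

$$
E_0\le \frac{xyr}2+xa_j-xy+\sup_{t\ge0}\Big(t-\frac{t^\nu}{a_j}\Big)\le a_j+a_j^{1/(\nu-1)} .
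$$

Next take $\lambda=a_j^{\nu+1}/(2N_j)$, $w=N_jy$ and $b=(N_j^{-1},N_j^{-\nu})$. Then $\lambda N_j^\nu=1/(2a_j)$, and for every $a$,

$$
E_1\ge r(1-y)\Big(1-\frac x2\Big)+xa\Big(\frac{a^{\nu+1}}{2\lambda}-N_j\Big)-3a_j\ge-\frac1{N_j}-3a_j .
$$

Indeed, the middle term is nonnegative for $a\ge a_j$, and is at least $-N_ja_{j+1}$ otherwise.

So both $\varphi_0$ and $\varphi_1$ are uniform cluster points.

**Example 4.3 (the field $f$ cannot be allowed to depend on $y$).** Let $t_1=1$ and $t_{j+1}=(t_j/4)^3$. Let $\gamma(y)$ be the Lebesgue measure of $[0,y]\cap\bigcup_j[t_j/2,t_j]$. Take $A=\{0,1\}$, $B=[0,1]$ and

$$
x'=-(1-a)xy^2,\qquad y'=-a\gamma(y)+r(1-y)b,\qquad r'=-rb,\qquad L=r-x+axr/2 .
$$

The only departure from our assumptions is that $f$ depends on $y$.

First take $\lambda=t_j^{3/2}$ and $w=y/t_j$. The terms of $E_0$ containing $b$ have a nonpositive sum. If $y\ge t_j$, then $\gamma(y)\ge t_j/2$, and $a=1$ gives $E_0\le0$. If $y\le t_j$, then $a=0$ gives $E_0\le\sqrt{t_j}$.

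Next put $\tau=t_j/4$, so that $\gamma(2\tau)\le\tau^3$. Let $\chi\in C^1$ satisfy $\chi(0)=0$ and $0\le\chi'\le1$, with $\chi'=1$ on $[0,\tau]$ and $\chi'=0$ on $[2\tau,1]$. Take $\lambda=\tau^2$, $w=\tau^{-5/2}\chi(y)$ and $b=\tau^{5/2}$. Then $0\le\lambda w\le2\sqrt\tau$ and

$$
E_1\ge(1-a)\frac x2\Big(\frac{y^2}{\tau^2}-r\Big)+r(1-y)\chi'(y)-3\sqrt\tau\ge-3\sqrt\tau ,
$$

as one sees by treating $y\ge\tau$ and $y\le\tau$ separately.

Again both $\varphi_0$ and $\varphi_1$ are uniform cluster points.

**Remark 4.4.** The lower limit in (3.13) need not be a limit, even for one player. Take $B=\{0\}$ in Example 4.3. This system satisfies (A1)–(A4), with $(x,y)$ in the role of $x$, and $\varphi_0$ is still a uniform cluster point.

Let $\lambda=\tau^2$ and start from $z=(1,1,1)$. Then $y\ge\tau$ up to time $1/\lambda$. During this time $L+\lambda^{-1}\frac d{dt}\varphi_1\ge\varphi_1$. Integrating, and using $\lambda V_\lambda\ge\varphi_0$ afterwards, we obtain

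$$
\lambda V_\lambda(z)\ge\varphi_1(z)-e^{-1}\|\varphi_1-\varphi_0\|=\tfrac12(1-e^{-1})>0=\varphi_0(z).
$$

## 5. Sub-invariant half-lines of Shapley operators

Let $S$ be a compact Hausdorff space, and let $T:C(S)\to C(S)$ be given by

$$
T_i(w)=\max_{b\in B_i}\ \inf_{a\in A_i}\big(\ell_i^{ab}+P_i^{ab}w\big),\qquad i\in S. \tag{5.1}
$$

Here $P_i^{ab}$ is a probability measure on $S$, and $B_i$ is a compact convex metrizable subset of a locally convex space. We assume that $b\mapsto\ell_i^{ab}$ is continuous, and that $b\mapsto P_i^{ab}w$ is continuous and affine for every $w\in C(S)$. We write $\Delta_i^{ab}w=P_i^{ab}w-w_i$.

Following [5], a map $s\mapsto u+s\eta$ with $u,\eta\in C(S)$ is a *sub-invariant half-line*, with *director* $\eta$, if

$$
T(u+s\eta)\ge u+(s+1)\eta\qquad\forall s\ge0 .
$$

The comparison principle in [5, Section 6] states that, for every such director, $v_\alpha-\eta/\alpha$ is bounded below as $\alpha\downarrow0$.

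The counterpart of (A3) is the existence of a potential $\phi\in C(S)$ such that

$$
\|P_i^{ab}-P_i^{ab'}\|\le\Delta_i^{ab}\phi+\Delta_i^{ab'}\phi\qquad\forall i,a,b,b', \tag{5.2}
$$

where the norm is that of the dual of $C(S)$. Taking $b=b'$ shows that $\Delta_i^{ab}\phi\ge0$. In this setting no product structure is needed, and the base point can be kept fixed.

**Theorem 5.1.** *Let $T$ be as in (5.1). Assume (5.2) and one of the following conditions:*

(i) *$|\ell_i^{ab}-\ell_i^{ab'}|$ is also bounded by the right-hand side of (5.2);*

(ii) *$S$ is finite and, for each $i$, the functions $b\mapsto\ell_i^{ab}$, $a\in A_i$, are equicontinuous.*

*Then every uniform cluster point of $\alpha v_\alpha$ as $\alpha\downarrow0$ is the pointwise supremum of the directors of sub-invariant half-lines of $T$. In case (ii), $\alpha v_\alpha$ converges.*

*Proof.* Let $\alpha_jv_{\alpha_j}\to\eta$ uniformly. By the comparison principle, every director lies below $\eta$. We construct directors arbitrarily close to $\eta$. After subtracting a constant, we may assume $\phi\le0$.

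Put $\sigma_j=(1-\alpha_j)/\alpha_j$ and $w^j=(1-\alpha_j)v_{\alpha_j}$, so that $T(w^j)=w^j+\alpha_jv_{\alpha_j}$. Fix a state $i$, which we omit from the notation for $\ell$ and $\Delta$. Let $b_j$ attain the maximum in $T_i(w^j)$. Then

$$
\ell^{ab_j}+\Delta^{ab_j}w^j\ge\alpha_j(v_{\alpha_j})_i\qquad\forall a. \tag{5.3}
$$

Let $b_*$ be a cluster point of $(b_j)$. Dividing (5.3) by $\sigma_j$ and passing to the limit gives $\Delta^{ab_*}\eta\ge0$ for every $a$. In case (ii), we pass to a subsequence along which $b_j\to b_*$ at every state.

Fix $\varepsilon>0$. For $j$ large, independently of $i$, the number $\sigma=\sigma_j$ and the function $u=w^j-\sigma\eta$ satisfy

$$
\|\alpha_jv_{\alpha_j}-\eta\|\le\varepsilon,\qquad\|u\|+1\le\varepsilon\sigma .
$$

In case (ii) we may also require that $|\ell^{ab}-\ell^{ab_j}|\le\varepsilon$ for all $a$ and all $b$ on the segment $[b_j,b_*]$.

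For $t\ge\sigma$, let $b=\frac\sigma t\,b_j+(1-\frac\sigma t)\,b_*$. Since $\Delta^{ab}$ is affine in $b$,

$$
t\,\Delta^{ab}\eta\ge\sigma\,\Delta^{ab_j}\eta,\qquad t\,\Delta^{ab}\phi\ge\sigma\,\Delta^{ab_j}\phi .
$$

Together with $t\ge\sigma$ and (5.2), this gives, under either (i) or (ii),

$$
2\varepsilon t\,\Delta^{ab}\phi\ge(\|u\|+1)\big(\Delta^{ab}\phi+\Delta^{ab_j}\phi\big)
\ge|\Delta^{ab}u-\Delta^{ab_j}u|+|\ell^{ab}-\ell^{ab_j}|-\varepsilon .
$$

Set $\tilde\eta=\eta+2\varepsilon\phi-2\varepsilon$. By the last two displays and (5.3), for every $a$,

$$
\ell^{ab}+\Delta^{ab}(u+t\tilde\eta)\ge\ell^{ab_j}+\Delta^{ab_j}(u+\sigma\eta)-\varepsilon\ge\eta_i-2\varepsilon\ge\tilde\eta_i .
$$

Hence $T(u+t\tilde\eta)\ge u+(t+1)\tilde\eta$ for all $t\ge\sigma$. Thus $s\mapsto(u+\sigma\tilde\eta)+s\tilde\eta$ is a sub-invariant half-line, and $\|\tilde\eta-\eta\|\le2\varepsilon(1+\|\phi\|)$.

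In case (ii), the family $\alpha v_\alpha$ is bounded by $\|T(0)\|$ in a finite-dimensional space. It has only one cluster point, so it converges. ∎

**Remark 5.2.** If every $B_i$ is a singleton, then $\phi=0$ is admissible, and we obtain the statement on $\alpha v_\alpha$ in [5, Theorem 7.6].

Case (ii) covers the following games with finitely many states, compact metric action sets, continuous data and mixed actions. The states are divided into numbered classes, and the class number never decreases. Conditionally on staying in the current class, the transition does not depend on the opponent's action. One takes $\phi$ equal to twice the class number. Absorbing games, for which convergence is due to [13], and Markov decision processes are both of this form. The example of [16] shows that (5.2) cannot be dropped.

## Appendix: proof of Lemma 2.2

We use two standard facts. First, $P\in\partial^+_\Sigma w(z)$ if and only if there is $\varphi\in C^1(\mathbb R^N)$ with $\nabla\varphi(z)=P$ such that $w-\varphi$ has a strict local maximum on $\Sigma$ at $z$. Second,

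$$
|H(z,p)-H(z',p)|\le K|z-z'|(1+|p|). \tag{A.1}
$$

(a) Suppose $\psi+H(z,-\nabla w)\le0$ on $\Sigma'$, and let $\Sigma\subset\Sigma'$ be compact and invariant. Let $w-\varphi$ have a strict local maximum on $\Sigma$ at $z$. Then $w-\varphi-j\operatorname{dist}(\cdot,\Sigma)^2$ has local maxima on $\Sigma'$ at points $z_j\to z$ with $j\operatorname{dist}(z_j,\Sigma)^2\to0$.

Let $\pi_j$ be a point of $\Sigma$ nearest to $z_j$, and put $n_j=2j(z_j-\pi_j)$. Then $\nabla\varphi(z_j)+n_j\in\partial^+_{\Sigma'}w(z_j)$. Invariance gives $\langle F(\pi_j,a,b),n_j\rangle\le0$, so

$$
\langle F(z_j,a,b),n_j\rangle\le2Kj|z_j-\pi_j|^2\longrightarrow0 .
$$

Therefore $\psi(z_j)+H(z_j,-\nabla\varphi(z_j))\le o(1)$, and we let $j\to\infty$. The reverse inequality is treated symmetrically.

(b) Let $w_1$ be the subsolution and $w_2$ the supersolution. Let $(z_j,z_j')$ maximize $w_1(z)-w_2(z')-j|z-z'|^2$ on $\Omega^2$. Then $j|z_j-z_j'|^2\to0$. Testing both inequalities with $2j(z_j-z_j')$ and using (A.1), we find

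$$
\lambda\max(w_1-w_2)\le K|z_j-z_j'|\big(1+2j|z_j-z_j'|\big)\longrightarrow0 .
$$

(c) A strict local maximum point of $w-\varphi$ on $\Omega$ is a limit of local maximum points of $w_j-\varphi$, and $h$ is continuous.

(d) Take $\varphi$ associated with $P$. Maximize

$$
w_1(z_1)+w_2(z_2)-\varphi(z_1)-j|z_1-z_2|^2
$$

over $z_1,z_2$ in a small compact neighbourhood of $z$ in $\Sigma$. The maximizers satisfy $z_i^j\to z$ and $j|z_1^j-z_2^j|^2\to0$. For large $j$, the vectors

$$
P_2^j=2j(z_2^j-z_1^j),\qquad P_1^j=\nabla\varphi(z_1^j)-P_2^j
$$

are supergradients of $w_2$ and $w_1$ respectively. The claim follows because $P_1^j+P_2^j\to P$ and $|z_1^j-z_2^j|\,|P_2^j|\to0$.

(e) The function $u_j(z)=\max_{z'\in\mathbb R^N}\{V_\lambda(z')-j|z'-z|^2\}$ is Lipschitz. Since $V_\lambda$ is bounded and uniformly continuous, $u_j\to V_\lambda$ uniformly, and the maximizers satisfy $j|z'-z|^2\to0$ uniformly in $z$. Any supergradient of $u_j$ at $z$ equals $2j(z'-z)$, which is a supergradient of $V_\lambda$ at $z'$. By (A.1),

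$$
\lambda V_\lambda-\varepsilon+H(z,-\nabla u_j)\le0\quad\text{on }\mathbb R^N
$$

for $j$ large. Part (a) gives the same inequality on $\Omega$. ∎
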